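\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of a variance-sensitive Gaussian concentration inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen Tien Dung bounded the joint lower tail of twice differentiable functions of a Gaussian vector in terms of their covariance matrix, under a sign condition, a growth condition and an exponential moment condition. We prove his theorem by inserting one convex function into an inequality of Stein type, with no Gaussian comparison vector and no differential inequality. A second convex function gives a smaller bound under the sign and growth conditions alone.
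\end{abstract}

\section{Introduction}
Let $Z$ and $Z'$ be independent standard Gaussian vectors in $\mathbb R^n$. For an $L$-Lipschitz function $f$, the classical concentration inequality reads
$$P\left(f(Z)-Ef(Z)\leq -t\right)\leq \exp\left(-\frac{t^2}{2L^2}\right),\quad t>0.$$
When $f$ is convex, $L^2$ may be replaced by a constant multiple of ${\rm Var}f(Z)$, which can be much smaller. This was discovered by Paouris and Valettas \cite{PV}; see Chen \cite{Chen} for the constant $1$ under exponential integrability. Nguyen \cite{N} obtained a bound of this kind for several functions at once, with a sign condition in place of convexity. To state it, write
\begin{equation}\label{gamma}
\Gamma(g,h)(z):=\nabla g(z)\cdot\int_0^1E\left[\nabla h\big(\alpha z+\sqrt{1-\alpha^2}Z'\big)\right]d\alpha .
\end{equation}
We understand \emph{subexponential growth} of a function $g$ in a wide sense: for each $\varepsilon>0$ there is $C_\varepsilon$ such that $|g(z)|\leq C_\varepsilon e^{\varepsilon|z|^2}$ on $\mathbb R^n$. Elements of $\mathbb R^d$ are row vectors.

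This note gives a short proof of the following result, which is Theorem 1.1 of \cite{N}.

\begin{thm}[Nguyen]\label{main}
Let $f_1,\dots,f_d:\mathbb R^n\to\mathbb R$ be twice differentiable and not all constant. Put $T_{ij}:=\Gamma(f_i,f_j)$ and $T_{lij}:=\Gamma(f_l,T_{ij})$, and suppose that

\smallskip
\noindent $(i_a)$ $E\exp\big(-\sum_i\theta_if_i(Z)\big)<\infty$ for all $\theta\in\mathbb R^d_+$,

\noindent $(i_b)$ the first and second derivatives of each $f_i$ have subexponential growth,

\noindent $(ii)$ $T_{lij}\geq0$ on $\mathbb R^n$ for all $l,i,j$.

\smallskip
\noindent Let $\Sigma$ be the covariance matrix of $(f_1(Z),\dots,f_d(Z))$. Then for each $t\in\mathbb R^d_+$ the event
$$A_t:=\{f_i(Z)-Ef_i(Z)\leq-t_i\ \text{ for } i=1,\dots,d\}$$
satisfies
\begin{equation}\label{b1}
P(A_t)\leq\exp\left(-\frac{|t|^2}{2\|\Sigma\|_{\rm op}}\right).
\end{equation}
If moreover $\Sigma$ is invertible and $t\,\Sigma^{-1}\in\mathbb R^d_+$, then
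\begin{equation}\label{b2}
P(A_t)\leq\exp\left(-\frac12\,t\,\Sigma^{-1}t^\intercal\right).
\end{equation}
\end{thm}

The case where all $f_i$ are constant is left out only so that $\|\Sigma\|_{\rm op}\neq0$.

The idea is as follows. Let $X$ be a non-negative combination of the variables $Ef_i(Z)-f_i(Z)$, and let $v$ be its variance. Condition $(ii)$ gives $E[X\phi(X)-v\phi'(X)]\leq0$ for sufficiently regular and integrable convex $\phi$. The function $e^{x-v/2}-1$ has the form $x\phi(x)-v\phi'(x)$ with $\phi$ convex, so Markov's inequality finishes the proof.

Changing $\phi$ gives a second proof, which does not use $(i_a)$ and yields more. Let $\Phi$ be the standard normal distribution function, and set
\begin{equation}\label{R}
R(x):=\int_0^\infty e^{sx-s^2/2}ds=\sqrt{2\pi}\,e^{x^2/2}\,\Phi(x).
\end{equation}

\begin{thm}\label{second}
In the setting of Theorem \ref{main}, assume only $(i_b)$ and $(ii)$. Let $t,\theta\in\mathbb R^d_+$ satisfy $\theta\,\Sigma\,\theta^\intercal=1$ and $r:=\theta\,t^\intercal>0$. Then
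\begin{equation}\label{b3}
P(A_t)\leq\frac{1}{1+rR(r-1/r)}<e^{-r^2/2}.
\end{equation}
In particular, Theorem \ref{main} holds without $(i_a)$.
\end{thm}

Both theorems are proved in Section \ref{proofs}. We first compare the argument with earlier ones.

\begin{rem}
The proof in \cite{N} introduces a Gaussian vector with covariance $\Sigma$, interpolates between the two vectors in the manner of Slepian, and differentiates an exponential moment along the path. The shortest earlier arguments we know are those of Nguyen's first version \cite{N1} and of Tanguy \cite[Sec.~5]{T}, the latter in the language of the Ornstein--Uhlenbeck semigroup. They are written for $d=1$ under stronger sign conditions, but they adapt to Theorem \ref{main} by taking linear combinations. Both differentiate the Laplace transform, derive a differential inequality for it, and integrate that inequality.

Here the differentiation and the differential inequality are replaced by one elementary integral, (\ref{stein}) below, whose weight $e^{-vs^2/2}$ plays the part of their integrating factor. This is the saving over \cite{N1,T}. The Gaussian input is unchanged: like those proofs, ours applies the covariance identity twice in succession, and that idea is Nguyen's. The proof of Theorem \ref{second} dispenses with exponential moments altogether.
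\end{rem}

\begin{rem}
The covariance identity is classical \cite{HPS}, and Bobkov, G\"otze and Houdr\'e \cite{BGH} used it to prove concentration for Lipschitz functions. We include its standard proof by rotation, as in \cite[Lemma 5.3]{C} and \cite{N1}. Iterates of $\Gamma$ appear in the work of Nourdin and Peccati on cumulants \cite{NP}. Writing a function as $x\phi-v\phi'$ is the basic device of Stein's method \cite{S}, where the Mills ratio $R(-x)$ is also familiar. Inequality (\ref{key}) below expresses that $X$ stochastically dominates its zero-bias transform. Goldstein and I\c{s}lak \cite{GI} and Arenas-Velilla and Joly \cite[Theorem 4]{AJ} derived sub-Gaussian tails from conditions of this type, again through a differential inequality for the Laplace transform.
\end{rem}

\begin{exam}
Take $d=n=1$ and $f_1(z)=z$, so that $T_{111}=0$ and $P(A_r)=1-\Phi(r)$. As $r\to\infty$, the bound (\ref{b1}) exceeds this probability by a factor asymptotic to $\sqrt{2\pi}\,r$. By (\ref{R}), the corresponding factor for the first bound in (\ref{b3}) tends to $e$.
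\end{exam}

\section{Proofs}\label{proofs}
We start from Gaussian integration by parts: $E[Nk(N)]=E[k'(N)]$ whenever $N$ is standard normal, $k$ is locally Lipschitz and $E|k'(N)|<\infty$.

\begin{lem}\label{cov}
Let $g,h:\mathbb R^n\to\mathbb R$ be locally Lipschitz, with $h$ differentiable. If $g(Z)$, $h(Z)$, $\nabla g(Z)$ and $\nabla h(Z)$ are square integrable, then
$${\rm Cov}(g(Z),h(Z))=E[\Gamma(g,h)(Z)].$$
\end{lem}

\begin{proof}
The vectors $U_a:=Z\sin a+Z'\cos a$ and $V_a:=\frac{d}{da}U_a$ are independent and standard Gaussian, and $Z=U_a\sin a+V_a\cos a$. Therefore
\begin{align*}
E\big[g(Z)(h(Z)-h(Z'))\big]&=\int_0^{\pi/2}E\big[g(Z)\,V_a\cdot\nabla h(U_a)\big]\,da\\
&=\int_0^{\pi/2}E\big[\nabla g(Z)\cdot\nabla h(U_a)\big]\cos a\,da,
\end{align*}
where we integrated by parts in $V_a$ with $U_a$ fixed. Fubini's theorem applies by the Cauchy--Schwarz inequality. Now substitute $\alpha=\sin a$.
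\end{proof}

For $\theta\in\mathbb R^d_+$ we use the notation
$$F:=\sum_{i=1}^d\theta_i\big(Ef_i(Z)-f_i\big),\qquad X:=F(Z),\qquad v:={\rm Var}X=\theta\,\Sigma\,\theta^\intercal.$$
Thus $EX=0$, and $X\geq\theta\,t^\intercal$ on $A_t$.

\begin{lem}\label{convex}
Assume $(i_b)$ and $(ii)$. Let $\phi\in C^1(\mathbb R)$ be convex, with $\phi'$ piecewise $C^1$. If $\phi(X)$, $\phi'(X)$ and $\phi''(X)$ have finite fourth moments, then
\begin{equation}\label{key}
E\big[X\phi(X)-v\phi'(X)\big]\leq0.
\end{equation}
\end{lem}

\begin{proof}
Since $\Gamma$ is bilinear,
$$T:=\Gamma(F,F)=\sum_{i,j}\theta_i\theta_jT_{ij}\qquad\text{and}\qquad\Gamma(F,T)=-\sum_{l,i,j}\theta_l\theta_i\theta_jT_{lij}\leq0.$$
Lemma \ref{cov} gives $ET(Z)=v$. Applied to $(\phi\circ F,F)$ and then to $(\phi'\circ F,T)$, it gives, by the chain rule,
$$E\big[X\phi(X)-v\phi'(X)\big]=E\big[\phi'(X)(T(Z)-v)\big]=E\big[\phi''(X)\,\Gamma(F,T)(Z)\big]\leq0.$$

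To check the hypotheses of Lemma \ref{cov}, note that $|\alpha z+\sqrt{1-\alpha^2}z'|^2\leq|z|^2+|z'|^2$. By $(i_b)$ and dominated convergence in (\ref{gamma}), $T$ is differentiable and $F,\nabla F,T,\nabla T$ have subexponential growth. So $F$ and $T$ are locally Lipschitz, and these four functions of $Z$ have all moments. The required square integrability follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{rem}
A corner of $\phi'$ does not affect the chain rule, because $\nabla F=0$ almost everywhere on each level set of $F$. The proof of Theorem \ref{main} uses only a smooth $\phi$.
\end{rem}

\noindent{\bf Proof of Theorem \ref{main}.} Take $\phi(x):=\int_0^1e^{sx-vs^2/2}ds$. Each of $\phi,\phi',\phi''$ lies between $0$ and $1+e^x$, so $\phi$ is convex and, by $(i_a)$, Lemma \ref{convex} applies. Since
\begin{equation}\label{stein}
x\phi(x)-v\phi'(x)=\int_0^1(x-vs)e^{sx-vs^2/2}ds=e^{x-v/2}-1,
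\end{equation}
the lemma says that $Ee^{X-v/2}\leq1$. By Markov's inequality,
$$P(A_t)\leq P(X\geq\theta\,t^\intercal)\leq\exp\left(\tfrac12\theta\,\Sigma\,\theta^\intercal-\theta\,t^\intercal\right).$$
The choice $\theta=t/\|\Sigma\|_{\rm op}$ gives (\ref{b1}), because $\theta\,\Sigma\,\theta^\intercal\leq\|\Sigma\|_{\rm op}|\theta|^2$. The choice $\theta=t\,\Sigma^{-1}$ gives (\ref{b2}).\hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{second}.} Here $v=1$. By (\ref{R}), the functions $R,R',R''$ are positive and increasing, and
$$R'(x)=1+xR(x),\qquad R''(x)=R(x)+xR'(x).$$
Put $u:=r-1/r$. Let $\phi$ equal $R$ on $(-\infty,u]$ and continue along the tangent line to the right of $u$. Then $\phi$ is convex and $\phi',\phi''$ are bounded, so Lemma \ref{convex} applies without $(i_a)$. It gives $E\psi(X)\leq1$, where
$$\psi(x):=1+x\phi(x)-\phi'(x)=(x-u)_+\big(R(u)+xR'(u)\big).$$
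The last factor increases with $x$ and equals $R''(u)>0$ at $x=u$. Hence $\psi$ is non-negative and non-decreasing, and Markov's inequality gives $P(A_t)\leq P(X\geq r)\leq1/\psi(r)$. Now
$$\psi(r)=R(u)/r+R'(u)=1+rR(u).$$
Since $re^{-s/r}>r-s$ for $s>0$,
$$rR(u)=\int_0^\infty re^{-s/r}e^{sr-s^2/2}ds>\int_0^r(r-s)e^{sr-s^2/2}ds=e^{r^2/2}-1.$$
This proves (\ref{b3}).

It remains to deduce (\ref{b1}) and (\ref{b2}), and we may assume $t\neq0$. If $t\,\Sigma\,t^\intercal=0$, then $\sum_it_i(f_i(Z)-Ef_i(Z))=0$ almost surely, so $P(A_t)=0$. Otherwise, taking $\theta$ proportional to $t$ gives $r^2=|t|^4/(t\,\Sigma\,t^\intercal)\geq|t|^2/\|\Sigma\|_{\rm op}$, whence (\ref{b1}). Under the assumptions of (\ref{b2}), taking $\theta$ proportional to $t\,\Sigma^{-1}$ gives $r^2=t\,\Sigma^{-1}t^\intercal$.\hfill$\square$

\end{document}
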